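# Two Thirds Is the Critical Schatten Exponent for Matrix Completion from Balanced Deterministic Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Yuan proposed a Schatten-2/3 program for matrix completion under nonuniform sampling and showed that the target is among its critical points. We prove that the target is its unique global solution on a broad class of deterministic patterns, and that 2/3 is the largest exponent with this property.

The target is an $n\times n$ matrix of rank $r$ and condition number at most $\chi$, with uniformly random column and row spaces. The pattern is fixed and *$\kappa$-linked*, a balance and connectivity condition that requires no spectral gap. For $0<q<1$, Schatten-$q$ minimization is exact with high probability once
$$\kappa\ge \mathrm{poly}(r,\chi,\log n)\cdot n^{\max\{0,\;3/2-1/q\}},$$
and this power of $n$ is optimal. For fixed rank and spectrum, the Schatten-2/3 program therefore recovers the target from a diagonal band of polylogarithmic width, whereas the nuclear norm fails on bands of width $o(\sqrt n)$. The results concern global minimizers, and no claim is made about computing them.

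## 1 Introduction

Many data matrices are observed only locally: a camera tracks a point for a few frames, and a sensor communicates with nearby sensors. The observed entries then form a band or a similar pattern, far from a uniform sample. This leads to the following question.

**Problem 1.1.** Let $L_0\in\mathbb R^{n\times n}$ have unknown low rank, and let $\Omega$ be a fixed set of observed positions. For which $\Omega$ and which $q\in(0,1]$ is $L_0$ the unique solution to
$$\min_L \|L\|_q^q=\sum_l\sigma_l(L)^q,\quad\text{s.t.}\quad \mathcal P_\Omega(L-L_0)=0\;? \tag{1}$$

For the nuclear norm ($q=1$) and uniform sampling, the theory begun by Candès and Recht [3] has reached the optimal sample size [4]. Its deterministic counterparts [5, 6] assume a large spectral gap, which local patterns lack. Algebraic and rigidity methods [7, 8] describe identifiability, and special patterns can be completed block by block [9]. These works do not determine what program (1) returns on a local pattern.

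Liu, Liu and Yuan [1] argued that nonconvex programs may work under much weaker sampling conditions than convex ones. They considered
$$\min_{A,X}\ \tfrac12\|A\|_F^2+\tfrac12\|X\|_F^2,\quad\text{s.t.}\quad\mathcal P_\Omega(AX-L_0)=0,\tag{2}$$
$$\min_{A,X}\ \|A\|_*+\tfrac12\|X\|_F^2,\quad\text{s.t.}\quad\mathcal P_\Omega(AX-L_0)=0,\tag{3}$$
with $A\in\mathbb R^{n\times p}$ and $X\in\mathbb R^{p\times n}$. These are factored forms of (1) with $q=1$ and $q=2/3$. Under their *isomeric condition*, exact factorizations of $L_0$ are critical points of both programs. The sequel [2] gives local optimality for (3) when the relative condition number exceeds $1/2$, which roughly means that more than half of the information in every row and column is observed.

Other guarantees for $q<1$ use null space or restricted isometry conditions [10, 11], which fail as soon as one entry is missing. The error bounds in [12] are for random sampling. The program is also known to have local minima of the wrong rank [15].

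We determine how much connectivity (1) needs on balanced patterns, for targets with random singular subspaces. The contributions are as follows.

- For $q\le 2/3$, connectivity polynomial in the rank, the condition number and $\log n$ suffices for exact recovery (Theorem 3.1). The critical points of (3) found in [1] are then global minimizers.
- For $2/3<q<1$ and fixed rank and spectrum, the worst-case connectivity required is $n^{3/2-1/q}$, up to logarithmic factors. The lower bound also covers $q=1$ (Theorem 3.2).
- On narrow bands, minimum-norm factorizations of any fixed depth $N\ge3$ recover the target, while those of depth two do not (Corollary 3.1).

Section 2 fixes notation, Section 3 states the condition and the results, and Section 4 concludes. Section 5 contains the proofs.

## 2 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbol $|\cdot|$ denotes Euclidean length or cardinality. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

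We view $\Omega$ as a bipartite graph on a set $\mathcal V$ of $2n$ vertices. The letter $i$ denotes a row, $j$ a column, and $v,v'$ vertices of either kind. For $J\subseteq\mathcal V$, $\partial J$ is the set of edges with exactly one end in $J$. Given edge weights $w$, the total weight of an edge set $F$ is $w(F)$.

## 3 Linked Patterns and Matrix Completion

### 3.1 The Linkage Condition

#### 3.1.1 Definitions

**Definition 3.1 ($\kappa$-linked).** A pattern $\Omega$ is $\kappa$-linked if it supports a doubly stochastic matrix $w$ with all $w_{ij}\le1/\kappa$ and
$$w(\partial J)\ge\tfrac14\min\{|J|,\,|\mathcal V\setminus J|,\,\kappa\}\qquad\text{for all }J\subseteq\mathcal V.$$

The required cut weight stops growing at $|J|=\kappa$, so the pattern may have narrow bottlenecks. The condition is preserved when entries are added or $\kappa$ is decreased.

**Definition 3.2 (random subspace model).** Let $U,V\in\mathbb R^{n\times r}$ be independent, uniformly distributed matrices with orthonormal columns. The class $\mathcal L_\chi$ consists of all $UM_0V^T$ with $M_0$ invertible and of condition number at most $\chi$.

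This is the random orthogonal model of [3], except that $M_0$ may be chosen after seeing $U$ and $V$.

#### 3.1.2 Basic Properties

Call $\Omega$ *$d$-regular* if every row and column has $d$ observed entries. Call it *rigid at rank $\rho$* if $\mathcal P_\Omega$ is injective on the tangent space $T$ of the rank-$\rho$ matrices at some point. Equivalently, $\mathcal P_T\mathcal P_\Omega\mathcal P_T$ is invertible on $T$.

**Lemma 3.1.**

1. A $d$-regular pattern that is rigid at some rank $\rho\le d/2$ is $(\rho^2/d)$-linked.
2. For $2\le b<n$, the band $\Omega_b=\{(i,j):|i-j|\le b\}$ is $(b/9)$-linked.
3. A $d$-regular pattern whose indicator matrix has second singular value at most $d/2$ is $d$-linked.

Thus, for regular patterns, linkage follows from local identifiability at a larger rank.

Some balance assumption is unavoidable. Suppose only the first $k$ rows and $k$ columns are observed, with $r$ fixed and $r\le k=o(n)$. Then $L_0$ is almost surely the only rank-$r$ completion. However, the zero-filled matrix has rank at most $2r$ and relative norm of order $\sqrt{k/n}$, so (1) fails for every fixed $q$.

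### 3.2 Results

Put $\nu(q)=\max\{0,\,3/2-1/q\}$ and $\Gamma=2r\chi\log(2n)$.

**Theorem 3.1.** *For every $q\in(0,1)$ there is a constant $C_q$ with the following property. Let $n\ge2$, and let $\Omega$ be a fixed $\kappa$-linked pattern with*
$$\kappa\ge\Gamma^{C_q}\,n^{\nu(q)}.$$
*Then, with probability at least $1-n^{-10}$ over $U$ and $V$, every $L_0\in\mathcal L_\chi$ is the unique minimizer of (1).*

**Theorem 3.2.** *Fix $q\in(2/3,1]$, a rank $r$, and a positive diagonal $r\times r$ matrix $\Sigma$. Let $L_0=U\Sigma V^T$ and $\Omega=\Omega_b$, with $b=o(n^{3/2-1/q})$. With probability tending to one, some matrix $L$ of rank at most $3r$ is feasible for (1) and has $\|L\|_q<\|L_0\|_q$.*

By Lemma 3.1, the power $\nu(q)$ is therefore optimal. For fixed rank and spectrum, polylogarithmic linkage guarantees recovery exactly when $q\le2/3$.

**Corollary 3.1.**

1. *Under the hypotheses of Theorem 3.1 with $q=2/3$, and with the same probability, every global minimizer of (3) with $p\ge r$ satisfies $AX=L_0$. If $L_0=U_0\Sigma_0V_0^T$ is the skinny SVD, then each pair $(U_0\Sigma_0^{2/3}Q^T,\;Q\Sigma_0^{1/3}V_0^T)$ with $Q^TQ=I$ is a global minimizer.*
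2. *Let $N\ge3$. Under the hypotheses of Theorem 3.1 with $q=2/N$, and with the same probability, every minimizer of $\sum_{l=1}^N\|W_l\|_F^2$ subject to $\mathcal P_\Omega(W_1\cdots W_N-L_0)=0$, with inner widths at least $r$, has product $L_0$.*
3. *In the setting of Theorem 3.2 with $b=o(\sqrt n)$ and $p\ge3r$, with probability tending to one, no global minimizer of (2) has $AX=L_0$.*

The exponent has an informal explanation. Write $(L_0)_{ij}=u_i^Tu_j$. The substitution $u_i\mapsto gu_i$, $u_j\mapsto g^{-T}u_j$ preserves all entries. On a local pattern, $g$ can drift slowly across the graph, at the price of a correction of relative nuclear norm $t$. This costs at least $t^q$ in the objective.

The drift can exploit fluctuations of the $u_v$ to gain an amount of order $t^{2/3}$. This is the exponent that arises when a function of bounded variation is fitted to noise [16]. The main work is to show that no competitor can do better than such a drift.

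## 4 Conclusion and Future Work

For targets with random subspaces, program (3) is exact on balanced patterns with very little connectivity, and no larger Schatten exponent shares this property. This confirms, in one precise setting, the advantage of nonconvex programs anticipated in [1].

We have not optimized $C_q$. It remains open whether the dependence on $r$ can be made linear, whether $\chi$ can be removed, and which descent methods reach the global minimizer.

## References

[1] G. Liu, Q. Liu, X.-T. Yuan. A new theory for matrix completion. NIPS, 2017.

[2] G. Liu, Q. Liu, X.-T. Yuan, M. Wang. Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.

[3] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[4] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

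[5] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML, 2014.

[6] S. P. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: exact and stable recovery. arXiv:1908.00963.

[7] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl., 2010.

[8] F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. JMLR, 2015.

[9] W. Bishop, B. Yu. Deterministic symmetric positive semidefinite matrix completion. NIPS, 2014.

[10] M.-C. Yue, A. M.-C. So. A perturbation inequality for the Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery. arXiv:1209.0377.

[11] M. Malek-Mohammadi, M. Babaie-Zadeh, M. Skoglund. Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices. arXiv:1407.3716.

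[12] F. Shang, Y. Liu, J. Cheng. Scalable algorithms for tractable Schatten quasi-norm minimization. arXiv:1606.01245.

[13] F. Shang, Y. Liu, J. Cheng. Unified scalable equivalent formulations for Schatten quasi-norms. arXiv:1606.00668.

[14] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[15] Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. arXiv:2305.16038.

[16] E. Mammen, S. van de Geer. Locally adaptive regression splines. Ann. Statist., 1997.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[18] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.

[19] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput., 1995.

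[20] R. Bhatia, F. Kittaneh. On the singular values of a product of operators. SIAM J. Matrix Anal. Appl., 1990.

## 5 Supplemental Materials: Mathematical Proofs

In Sections 5.1–5.3 we fix $q<1$ and weights $w$ as in Definition 3.1. Constants $C$ depend only on $q$. The letter $P$ denotes a quantity $\Gamma^C$, where $C$ may increase from one occurrence to the next.

Four parameters $\Lambda,\varepsilon_1,s_1$ and $K=\kappa/s_1$ will be chosen in Section 5.3. **The quantities $P$ never depend on these parameters.** Since $n\ge\kappa\ge K$, taking $C_q$ large also makes $n$ large.

### 5.1 Basic Lemmas

We generate the two subspaces from independent vectors $x_v\sim N(0,I_r)$, $v\in\mathcal V$, used as the rows of two $n\times r$ matrices. Put $H_1=\frac1n\sum_ix_ix_i^T$ and $H_2=\frac1n\sum_jx_jx_j^T$. With probability at least $1-n^{-30}$,
$$0<|x_v|\le P\ \text{ for all }v,\qquad \|H_1-I\|,\ \|H_2-I\|\le P/\sqrt n.\tag{4}$$

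Scale $L_0$ so that $L_0/n$ has singular values $1=\sigma_1\ge\dots\ge\sigma_r\ge1/\chi$, and let $\Sigma=\mathrm{diag}(\sigma_l)$. Under (4), the SVD gives
$$(L_0)_{ij}=x_i^TMx_j=u_i^Tu_j,\qquad \sum_iu_iu_i^T=\sum_ju_ju_j^T=n\Sigma.\tag{5}$$
Here $u_i=M_1x_i$ and $u_j=M_2x_j$, with $\|M_1^{\pm1}\|,\|M_2^{\pm1}\|\le P$. The singular values of $M$ are within $P/\sqrt n$ of the $\sigma_l$.

**Lemma 5.1.** *(a) Every $n\times n$ matrix $T$ satisfies $\sum w_{ij}|T_{ij}|\le\|T\|_*$. (b) For independent standard Gaussian vectors $x,x'$ and a matrix $\Delta\ne0$, we have $\Pr(|x^T\Delta x'|\le\varepsilon\|\Delta\|)\le2\sqrt\varepsilon$.*

*Proof.* (a) The matrix with entries $w_{ij}\,\mathrm{sign}(T_{ij})$ has operator norm at most one.

(b) Given $x'$, the form is a centered normal variable with standard deviation $|\Delta x'|\ge\|\Delta\||y^Tx'|$, where $y$ is a top right singular vector. So the probability is at most $\Pr(|\gamma\gamma'|\le\varepsilon)\le2\sqrt\varepsilon$, for independent standard normals $\gamma,\gamma'$. ∎

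The next lemma is a version of the Vapnik–Chervonenkis relative deviation bound.

**Lemma 5.2.** *Let $Y_1,\dots,Y_m$, $m\le n$, be independent random vectors. Let $\omega$ range over at most $(2n)^p$ values and $\alpha$ over $\mathbb R^p$. Suppose that, for each $l$ and $\omega$, the condition $y\in B_l(\omega,\alpha)$ is determined by the signs of three polynomials in $(y,\alpha)$ of degree at most $n$. Put $Z=\#\{l:Y_l\in B_l(\omega,\alpha)\}$. For $\varepsilon\in(0,1]$, with probability at least $1-n^{-30}$,*
$$Z\le(1+\varepsilon)\,\mathbb EZ+Cp\log(2n)/\varepsilon\qquad\text{for all }\omega,\alpha.$$

*Proof.* Let $Z'$ be the count for an independent copy $(Y_l')$. For fixed parameters, Chebyshev's inequality gives $Z'\le(1+\varepsilon)\mathbb EZ+1/\varepsilon$ with probability at least $1/2$. Hence
$$\Pr\big(\exists\,\omega,\alpha:Z>(1+\varepsilon)^2\mathbb EZ+2/\varepsilon+y\big)\le2\Pr\big(\exists\,\omega,\alpha:Z-(1+\varepsilon)Z'>y\big).$$

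Condition on the unordered pairs $\{Y_l,Y_l'\}$. Any $k$ polynomials of degree at most $n$ in $p$ variables have at most $(Cnk)^p$ sign patterns [17, 18]. So there are at most $(2n)^{Cp}$ membership patterns.

For each pattern, $Z-(1+\varepsilon)Z'$ is a sum of independent terms. Each term is $0$, or $-\varepsilon$, or uniform on $\{1,-1-\varepsilon\}$. By Hoeffding's lemma, its moment generating function at $\varepsilon/3$ is at most one. The right side is thus at most $2(2n)^{Cp}e^{-\varepsilon y/3}$. Choose $y$ accordingly and replace $\varepsilon$ by $\varepsilon/3$. ∎

We now introduce auxiliary randomness, independent of the $x_v$. Let $R$ contain each vertex independently with probability $1/K$. The following lemma converts linkage into a one-dimensional ordering.

**Lemma 5.3.** *There is a random listing $v_1,v_2,\dots$ of $R$ such that, for every pseudometric $\varrho$ on $\mathcal V$,*
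$$\mathbb E\sum_k\varrho(v_k,v_{k+1})\le\frac{48}K\sum_{i,j}w_{ij}\,\varrho(i,j).$$

*Proof.* Fix $R$ and put $c_{ij}=w_{ij}(8/\kappa+2\cdot\mathbf 1_{i\in R}+2\cdot\mathbf 1_{j\in R})$. Every cut separating two vertices of $R$ has $c$-weight at least one. If both sides have at least $\kappa/2$ vertices, this follows from linkage. Otherwise the smaller side contains a vertex of $R$, and this vertex sends $w$-weight at least $1/2$ across the cut.

The cut relaxation of the Steiner tree problem has integrality gap at most two [19]. That is, for any nonnegative edge lengths $\ell_e$, some tree containing $R$ has length at most $2\sum c_e\ell_e$. By the minimax theorem, there is a random such tree that uses each edge $e$ with probability at most $2c_e$.

List $R$ in depth-first order on this tree. The sum of consecutive distances is at most twice the $\varrho$-length of the tree. Averaging over $R$ gives the factor $4(8/\kappa+4/K)\le48/K$. ∎

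Let $s\le s_1$. Independently for each $v$ and each neighbor $v'\in R$, put $v'$ into a set $N_v$ with probability $sKw_{vv'}\le1$. For fixed $v$, the events $v'\in N_v$ are then independent, with probabilities $sw_{vv'}$. They are also independent of the event $v\in R$.

Let $\pi(v)$ be the first listed element of $N_v$. Order $\mathcal V$ by the position of $\pi(v)$ in the list, breaking ties in a fixed way. We call all these data a *sketch of size $s$*. A sketch is *good* if (4) and the following conditions hold.

- **(G1)** $|R|\le4n/K$, and $\sum_{v'\in R}w_{vv'}\le2/K$ for every $v$.
- **(G2)** For every $v$, $|N_v|\le2s$ and $\|\frac1s\sum_{v'\in N_v}x_{v'}x_{v'}^T-I\|\le P/\sqrt s$, with $P$ independent of $s$.
- **(G3)** For every interval $J$ of the order, the sum of $x_vx_v^T-I$ over the rows in $J$ has norm at most $P\sqrt{|J|}$. The same holds for columns.
- **(G4)** The conclusion of Lemma 5.2 holds for the families specified in the proof of Lemma 5.4 (for size $s_1$) or Lemma 5.5 (for size $s_0$).

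Here $s_0=P$ is fixed so that $s_0\ge C\log n$ and the error in (G2) is at most $1/2$. We require $s_1\ge s_0$. There are at most $2n^3$ families in (G4), and they depend neither on the choice of $L_0$ nor on any candidate solution.

Chernoff's and Bernstein's inequalities, together with Lemma 5.2, show that a sketch of either size is good with joint probability at least $1-n^{-20}$. By Markov's inequality, the following holds with probability at least $1-n^{-10}$ over the $x_v$:
$$\text{for both sizes, a sketch is good with conditional probability at least }1-1/n.\tag{6}$$
**From now on we fix vectors $x_v$ satisfying (6).**

### 5.2 Critical Lemmas

A *competitor* is a feasible $L$ with $\|L\|_q\le\|L_0\|_q$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $L/n$, and put $t=\sum_{l>r}\lambda_l$. Then $\sum\lambda_l^q\le r$, and so $\sum\lambda_l\le P$.

The first lemma shows that a competitor is nearly of rank $r$. Like the next lemma, it uses the inverses of local Gram matrices that underlie the isomeric condition [1, Lemma 6.1].

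**Lemma 5.4.** *If $\varepsilon_1\le1/P$ and $s_1,K\ge(P/\varepsilon_1)^C$, then every competitor has $\lambda_r\ge1/P$ and $t\le P\varepsilon_1$.*

*Proof.* Write $\varepsilon=\varepsilon_1$ and $s=s_1$. We first prove that
$$\beta_k:=\sum_{l>k}\lambda_l\ \ge\ \sum_{k<l\le r}\sigma_l-P\varepsilon\qquad(0\le k<r).\tag{7}$$

We have $\beta_N\le r(r/N)^{(1-q)/q}$. So there is an $N$ with $r\le N\le(P/\varepsilon)^C$, the same for all competitors, such that $\beta_N\le\varepsilon$. Splitting the SVD of $L$ after positions $k$ and $N$ gives
$$L_{ij}=(a_i^0)^Ta_j^0+(a_i^1)^Ta_j^1+T_{ij},$$
where $a_v^0\in\mathbb R^k$, $\sum_i|a_i^1|^2=\sum_j|a_j^1|^2\le n\beta_k$, and $\|T\|_*\le n\varepsilon$.

Take a good sketch of size $s$. For $i\in N_j$, define
$$z_{ij}=\Big(\sum_{i'\in N_j}x_{i'}x_{i'}^T\Big)^{-1}x_i,\qquad F_j^h=\sum_{i\in N_j}a_i^hz_{ij}^T\quad(h=0,1).$$
By (G2), $|z_{ij}|\le P/s$ and $\|F_j^1\|_F^2\le\frac{1+\varepsilon}s\sum_{i\in N_j}|a_i^1|^2$. Feasibility gives
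$$Mx_j=(F_j^0)^Ta_j^0+(F_j^1)^Ta_j^1+\sum_{i\in N_j}z_{ij}T_{ij}.\tag{8}$$

The vectors $z_{ij}$, $i\in N_j$, span $\mathbb R^r$. We may therefore assume that every $F_j^0$ has rank $k$. Otherwise, perturb the $a_i^0$, absorb the change in $T$, and pass to the limit in (10) below.

Let $\Pi_j$ be the orthogonal projection onto $\ker F_j^0$. Write $M=(MM^T)^{1/2}O$ with $O$ orthogonal, and put
$$\varphi_j(x)=x^TO^T\Pi_jMx-\tfrac12|F_j^1\Pi_jOx|^2.$$
Taking the inner product of (8) with $\Pi_jOx_j$ yields
$$\max\{\varphi_j(x_j),0\}\le\tfrac12|a_j^1|^2+\frac Ps\sum_{i\in N_j}|T_{ij}|.\tag{9}$$
Since $\Pi_j$ has rank $r-k$, a fresh Gaussian vector $x$ satisfies
$$\mathbb E\varphi_j(x)\ge\sum_{k<l\le r}\sigma_l-\varepsilon-\tfrac12\|F_j^1\|_F^2.$$

Condition on the sketch and the row vectors, and apply Lemma 5.2 to the vectors $x_j$ and the sets $\{x:\varphi_j(x)\le y\}$. The parameters are $(a_i^0,a_i^1)_{i\in R}$, $M$, $O$ and $y$, at most $4nN/K+3r^2$ real numbers. Multiplying by $\det(F_j^0F_j^{0T})^2$ makes the defining inequality polynomial, of degree $O(r)$. Thus, for every $y$,
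$$\#\{j:\varphi_j(x_j)>y\}\ge\sum_j\Pr(\varphi_j(x)>y)-2\varepsilon n.$$

Integrate over $0\le y\le P$. Since $\varphi_j(x)\le2|x|^2$, the omitted Gaussian tail contributes at most $1/n$ per column. Hence the sum of the left sides of (9) is at least $\sum_j\mathbb E\varphi_j(x)-P\varepsilon n$. It follows that
$$n\sum_{k<l\le r}\sigma_l-P\varepsilon n\le\frac{n\beta_k}2+\frac1s\sum_j\sum_{i\in N_j}\Big(\frac{1+\varepsilon}2|a_i^1|^2+P|T_{ij}|\Big).\tag{10}$$

By Lemma 5.1(a), the last term has mean at most $(1+\varepsilon)n\beta_k/2+P\varepsilon n$ over sketches. By (6), for some good sketch it is at most $(1-1/n)^{-1}$ times that bound. This proves (7).

Taking $k=r-1$ gives $1/(2\chi)\le\beta_{r-1}\le r\lambda_r^{1-q}$, so $\lambda_r\ge1/P$. The weights $q\lambda_l^{q-1}$ are nondecreasing for $l\le r$. Concavity, summation by parts and (7) now give
$$\lambda_r^{q-1}t\le\sum_{l>r}\lambda_l^q\le\sum_{l\le r}(\sigma_l^q-\lambda_l^q)\le\sum_{l\le r}q\lambda_l^{q-1}(\sigma_l-\lambda_l)\le q\lambda_r^{q-1}(t+P\varepsilon).$$
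Since $q<1$, we obtain $t\le P\varepsilon$. ∎

For invertible $r\times r$ matrices, define
$$D(g,g')=\log\big(1+\max\{\|g^{-1}g'-I\|_F,\ \|g'^{-1}g-I\|_F\}\big).$$
This is a metric, because $1+\|EE'-I\|_F\le(1+\|E-I\|_F)(1+\|E'-I\|_F)$. It is invariant under $g\mapsto g^{-T}$. When $D\le1$, both norms in its definition are at most $2D$.

A *gauge field* assigns an invertible matrix $g_v$ to each vertex. Put $g_i^*=g_i$ for rows and $g_j^*=g_j^{-T}$ for columns. Fix $\theta\in(0,1]$ and write $[y]=\min\{y,\theta\}$. Given vectors $a_v\in\mathbb R^r$, define
$$f_v=|(g_v^*)^{-1}a_v-u_v|,\qquad \mathcal E(g)=\sum_{i,j}w_{ij}[D(g_i,g_j)]+\sum_v[f_v].$$

The next lemma is the core of the proof. It says that every bounded approximate rank-$r$ fit comes from a slowly varying gauge field. Its constant involves neither the diameter nor the spectral gap of $\Omega$.

**Lemma 5.5.** *Suppose $\Lambda\ge P$ and $K\ge P\Lambda^4$. Let $|a_v|\le\Lambda$ for all $v$, and put*
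$$e_{ij}=|a_i^Ta_j-u_i^Tu_j|,\qquad m=\sum_{i,j} w_{ij}[e_{ij}].$$
*Then some gauge field satisfies $\mathcal E(g)\le Pm$.*

*Proof.* Let $g$ minimize $\mathcal E$ over the compact set where all $\|g_v^{\pm1}\|\le\Lambda^2$. Write $\mathcal E=\mathcal E(g)$ and assume $\mathcal E>0$. It suffices to construct a field in this set with energy at most $Pm+\mathcal E/2$.

*Step 1: local regression.* For a sketch of size $s_0$, put
$$e_v=\sum_{v'\in N_v}e_{vv'},\qquad \ell_v=\sum_{v'\in N_v}\big(D(g_v,g_{v'})+f_{v'}\big).$$
By Markov's inequality, Lemma 5.3 and (6), we can choose a good sketch with
$$\sum_v[e_v]\le Pm,\qquad\sum_v[\ell_v]\le P\mathcal E,\tag{11}$$
$$\sum_{v\in R}\Big([\ell_v]+[f_v]+\sum_{v'}w_{vv'}[D(g_v,g_{v'})]\Big)+\sum_k[D(g_{v_k},g_{v_{k+1}})]\le\frac{P\mathcal E}K.\tag{12}$$

For this sketch, define
$$z_{v'v}=\Big(\sum_{v''\in N_v}u_{v''}u_{v''}^T\Big)^{-1}u_{v'},\qquad F_v=\sum_{v'\in N_v}a_{v'}z_{v'v}^T,\qquad\delta_{ij}=\|F_j^TF_i-I\|_F.$$
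We have $|z_{v'v}|\le P$ and $\sum_{v'\in N_v}z_{v'v}u_{v'}^T=I$. Therefore
$$\|F_v\|\le P\Lambda,\qquad|F_v^Ta_v-u_v|\le Pe_v.\tag{13}$$

If $\ell_j\le1$, then $|g_j^{-1}a_i-u_i|\le P\ell_j$ for $i\in N_j$, so $\|g_j^{-1}F_j-I\|_F\le P\ell_j$. Similarly, $\|g_i^TF_i-I\|_F\le P\ell_i$ if $\ell_i\le1$. The identity
$$F_j^TF_i=(g_j^{-1}F_j)^T(g_i^{-1}g_j)^T(g_i^TF_i)$$
then gives
$$[\delta_{ij}]\le P\big([\ell_i]+[\ell_j]+[D(g_i,g_j)]\big).$$
This bound is trivial when one of the three quantities exceeds $\theta$. From (11), (12) and (G1), we obtain
$$\sum_{i,j}w_{ij}[\delta_{ij}]\le P\mathcal E,\qquad\sum_{i\in R\text{ or }j\in R}w_{ij}[\delta_{ij}]\le P\mathcal E/K.\tag{14}$$

*Step 2: a short description at each scale.* Fix $\eta\in(0,\theta]$ and $\varepsilon\in(0,1)$, and put $\zeta=\varepsilon\eta/\Lambda^4<\theta$. We divide the list of $R$ into consecutive blocks. Each vertex with $f_v>\zeta$ is *exceptional* and forms its own block. The rest is divided greedily so that the consecutive distances within a block sum to at most $\zeta$. By (12), the number of blocks satisfies
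$$p\le1+p_0,\qquad p_0:=P\mathcal E/(K\zeta).$$
If $p_0<1$, there is a single block and no exceptional vertex.

In a nonexceptional block with first vertex $v_0$, put $\hat a_i=g_{v_0}u_i$ and $\hat a_j=g_{v_0}^{-T}u_j$. At an exceptional vertex, put $\hat a_v=a_v$. In both cases $\hat a_v=Eu_v$, where the matrix $E$ depends only on the block and on whether $v$ is a row or a column. Also $|\hat a_v-a_v|\le P\Lambda^2\zeta$.

Define $\hat F_v$ from $\hat a$ as $F_v$ was defined from $a$, and let $Z_{ij}=\hat F_j^T\hat F_i$. Then $\|\hat F_v-F_v\|_F\le P\varepsilon\eta/\Lambda^2$. Since $\Lambda\ge P$,
$$|(\hat F_v-F_v)^Ta_v|<\varepsilon\eta,\qquad\|Z_{ij}-F_j^TF_i\|_F<\eta/4.\tag{15}$$

If $p_0<1$, then every $Z_{ij}=I$, and no edge has $\delta_{ij}\ge\eta$. Assume now that $p_0\ge1$, so that $p\le2p_0$. Each $\det Z_{ij}$ is a polynomial in the matrices $E$, and it equals one when all of them are $I$. A small perturbation of these matrices thus makes every $Z_{ij}$ invertible while preserving (15).

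*Step 3: counting inconsistent edges.* Consider an edge with
$$i,j\notin R,\qquad\delta_{ij}\ge\eta,\qquad e_i,\,e_j,\,e_{ij}\le\varepsilon\eta.\tag{16}$$
Put $\Delta=Z_{ij}^{-1}-I$. By (15), $\|Z_{ij}-I\|_F\ge\eta/2$, which implies $\|\Delta\|_F\ge\eta/4$. By (13) and (15), at both ends we have $\hat F_v^Ta_v=u_v+\alpha_v$ with $|\alpha_v|\le P\varepsilon\eta$. Consequently
$$a_i^Ta_j=(u_i+\alpha_i)^T(I+\Delta)(u_j+\alpha_j).$$
Subtracting $u_i^Tu_j$ shows that the edge satisfies
$$\det Z_{ij}\ne0,\qquad\|Z_{ij}-I\|_F\ge\eta/2,\qquad|u_i^T\Delta u_j|\le\varepsilon'\|\Delta\|_F,\tag{17}$$
where $\varepsilon'=P\varepsilon$.

By Birkhoff's theorem, $w$ is a convex combination of at most $n^2$ perfect matchings, which we fix in advance. Condition on the sketch and on $(x_v)_{v\in R}$. Within one matching, the pairs $(x_i,x_j)$ with $i,j\notin R$ are independent.

Apply Lemma 5.2, with its accuracy parameter equal to one, to the sets (17), for each matching and each $p\le2n$. The discrete parameter is the division into $p$ blocks. The real parameters are the matrices $E$, the four matrices $M_1^{\pm1},M_2^{\pm1}$ treated as independent variables, and $\eta,\varepsilon'$. There are at most $8pr^2$ of them. After clearing $\det Z_{ij}$, the conditions (17) are polynomial of degree $O(r)$.

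Hold the parameters fixed at their actual values and draw a fresh Gaussian pair. By Lemma 5.1(b), (17) holds with probability at most $P\sqrt\varepsilon$. By (15), this probability is zero unless $\delta_{ij}\ge\eta/4$. By (14), such edges have total weight at most $P\mathcal E/\eta$. Averaging over the matchings, the edges in (16) have weight at most $P\sqrt\varepsilon\,\mathcal E/\eta+Pp$.

By (11), the edges violating the last condition of (16) have weight at most $Pm/(\varepsilon\eta)$. Hence, for every $\eta\in(0,\theta]$,
$$\eta\cdot w\{(i,j):i,j\notin R,\ \delta_{ij}\ge\eta\}\le\frac{Pm}\varepsilon+P\Big(\sqrt\varepsilon+\frac{\Lambda^4}{\varepsilon K}\Big)\mathcal E.$$

We sum over $\eta=\theta2^{-k}$, $k\ge0$, using $[\delta]\le2\sum_\eta\eta\,\mathbf 1_{\delta\ge\eta}$. If $K>P\Lambda^4/\varepsilon$, the scales $\eta\ge\mathcal E$ have $p_0<1$ and contribute nothing. The scales below $\mathcal E/n^2$ contribute at most $4\mathcal E/n$. Only $O(\log n)$ scales remain. Adding the second bound in (14) and using $n\ge K$ gives
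$$\sum_{i,j}w_{ij}[\delta_{ij}]\le\frac{Pm}\varepsilon+P\Big(\sqrt\varepsilon+\frac{\Lambda^4}{\varepsilon K}\Big)\mathcal E.\tag{18}$$

*Step 4: the new field.* Call $v$ *consistent* if some incident edge has $\delta_{ij}\le1/2$. Then $F_v$ is invertible, and (13) gives $\|F_v^{\pm1}\|\le P\Lambda\le\Lambda^2$. Put $g_i'=F_i^{-T}$ and $g_j'=F_j$ at consistent vertices, and $g_v'=I$ elsewhere.

On every edge, $[D(g_i',g_j')]\le2[\delta_{ij}]$. At a consistent vertex, the new value of $f_v$ is at most $Pe_v$, by (13). At any other vertex, $\theta\le2\sum_{v'}w_{vv'}[\delta_{vv'}]$. Thus
$$\mathcal E(g')\le6\sum_{i,j} w_{ij}[\delta_{ij}]+Pm.$$
In (18), take $\varepsilon=\Gamma^{-C}$ small enough and then use $K\ge P\Lambda^4$. This gives $\mathcal E(g')\le Pm+\mathcal E/2$. ∎

We next measure the cost of a gauge. Let $S=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, whose diagonal entries lie in $[1/P,P]$ by Lemma 5.4. Put
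$$W=qS^{q-1},\qquad W_0=q\Sigma^{q-1},\qquad\psi=(1-q)\operatorname{tr}S^q,\qquad\Theta=2\chi(r+1).$$
Let $h(g)$ be the matrix $g^TWg$ with its eigenvalues capped at $\Theta$. Define the pair
$$\Phi(g)=\big(h(g)-W_0,\ h(g^{-T})-W_0\big).$$
Pairs carry the Frobenius inner product. Note that $\|\Phi(g)\|_F\le P$.

**Lemma 5.6.** *For all invertible $g,g'$, we have $\|\Phi(g)-\Phi(g')\|_F\le P\min\{1,D(g,g')\}$. Moreover, for some $P_1=\Gamma^C$,*
$$\psi+\tfrac12\langle h(g)+h(g^{-T}),\Sigma\rangle\ge\operatorname{tr}\Sigma^q+\|\Phi(g)\|_F^2/P_1.\tag{19}$$

*Proof.* For the first claim, assume $D=D(g,g')\le1$. Put $E=g^{-1}g'$ and $H=g^TWg$. By the resolvent identity,
$$(I+E^THE)^{-1}=E^{-1}(E^{-T}E^{-1}+H)^{-1}E^{-T}$$
is within $CD$ of $(I+H)^{-1}$. The matrix $h(g)$ is obtained from $(I+H)^{-1}$ by applying the $P$-Lipschitz function $y\mapsto\min\{1/y-1,\Theta\}$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in Frobenius norm. The same argument applies to $g^{-T}$, and the first claim follows.

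If an eigenvalue is capped in $h(g)$ or $h(g^{-T})$, the left side of (19) is at least $r+1$, and (19) holds. Otherwise $\|g^{\pm1}\|\le P$, and we use a quantitative form of the matrix arithmetic–geometric mean inequality [20].

Put $Y_\pm=\frac12(g\pm g^{-T})\Sigma^{1/2}$ and $G=Y_+Y_+^T$. The left side of (19) equals
$$\psi+\langle W,G\rangle+\langle W,Y_-Y_-^T\rangle.$$
Since $Y_+^TY_+=\Sigma+Y_-^TY_-$, we have $\operatorname{tr}G^q\ge\operatorname{tr}\Sigma^q$.

For a suitable $P$, the function $y^q+y^2/P$ is concave on an interval containing the spectra of $G$ and $S$. The tangent inequality at $S$ for its trace gives
$$\psi+\langle W,G\rangle\ge\operatorname{tr}G^q+\|G-S\|_F^2/P.$$
So the left side of (19) is at least $\operatorname{tr}\Sigma^q+\delta^2/P$, where $\delta^2=\|G-S\|_F^2+\|Y_-\|_F^2$.

It remains to show $\|\Phi(g)\|_F\le P\delta$. We have $\|g-g^{-T}\|_F\le P\delta$. Since $|y^{\pm1}-1|\le|y-1/y|$ for $y>0$, both $g$ and $g^{-T}$ are within $P\delta$ of the orthogonal polar factor $O$ of $g$. It follows that $\|O\Sigma O^T-S\|_F\le P\delta$, and hence $\|O^TWO-W_0\|_F\le P\delta$. This gives the required bound. ∎

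Define the fluctuations $\xi_i=(u_iu_i^T-\Sigma,\,0)$ and $\xi_j=(0,\,u_ju_j^T-\Sigma)$. By (5), $\sum_v\xi_v=0$. The exponent $2/3$ appears in the next lemma.

**Lemma 5.7.** *Let $g$ be a gauge field of energy $\mathcal E$. Put $\Phi_v=\Phi(g_v)$ and $y=\mathcal E/K$. Then*
$$\Big|\sum_v\langle\xi_v,\Phi_v\rangle\Big|\le\frac1{P_1}\sum_v\|\Phi_v\|_F^2+\frac{P\mathcal E}\theta+P\min\{n^{1/3}y^{2/3},\ n^{1/2}y\}.$$

*Proof.* As in (11) and (12), choose a good sketch of size $s_0$ with
$$\sum_v[D(g_v,g_{\pi(v)})]\le P\mathcal E,\qquad\sum_k[D(g_{v_k},g_{v_{k+1}})]\le Py.$$
Put $\tilde\Phi_v=\Phi_{\pi(v)}$. Since $\min\{1,D\}\le[D]/\theta$, replacing $\Phi$ by $\tilde\Phi$ changes both sums in the statement by at most $P\mathcal E/\theta$.

Traverse $\mathcal V$ in the order of the sketch. Call a step *long* if it changes $g_{\pi(v)}$ by at least $\theta$ in the metric $D$. There are $k_0\le Py/\theta$ long steps. The total variation of $\tilde\Phi$ over the other steps is at most $Py$. By (G3) and (4), $\|\sum_{v\in J}\xi_v\|_F\le P\sqrt{|J|}$ for every interval $J$.

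For an integer $1\le\ell\le2n$, divide the order into at most $4n/\ell+k_0$ intervals of length at most $\ell$ that contain no long step. Let $\mathrm{var}_J$ be the variation of $\tilde\Phi$ on such an interval $J$. Summation by parts gives
$$\Big|\sum_{v\in J}\langle\xi_v,\tilde\Phi_v\rangle\Big|\le P\sqrt{|J|}\Big(\min_{v\in J}\|\tilde\Phi_v\|_F+\mathrm{var}_J\Big)\le\frac1{P_1}\sum_{v\in J}\|\tilde\Phi_v\|_F^2+P+P\sqrt\ell\,\mathrm{var}_J.$$
The last two terms sum over the intervals to at most $P(n/\ell+k_0+\sqrt\ell\,y)$.

Note that $y\le3n/K\le n$. There are three cases.

- If $y\ge n^{-1/2}$, take $\ell=\lceil(n/y)^{2/3}\rceil$.
- If $y<n^{-1/2}$ and $k_0\ge1$, take $\ell=2n$ and absorb $n/\ell$ into $k_0$.
- If $y<n^{-1/2}$ and $k_0=0$, sum by parts over all of $\mathcal V$. Since $\sum_v\xi_v=0$, this gives the bound $Pn^{1/2}y$ directly. ∎

### 5.3 Proof to Theorem 3.1

*Proof.* Let $L$ be a competitor. Write a best rank-$r$ approximation of $L$ as $(a_i^Ta_j)$, with $\sum_ia_ia_i^T=\sum_ja_ja_j^T=nS$. By Lemma 5.1(a),
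$$\sum_{i,j} w_{ij}|a_i^Ta_j-u_i^Tu_j|\le nt.$$

Let $B=\{v:|a_v|>\Lambda\}$. Put $\tilde a_v=0$ on $B$ and $\tilde a_v=a_v$ elsewhere. Take any $\tau>nt$, and let $\theta=\min\{1,\tau/|B|\}$, with $\theta=1$ if $B$ is empty. For the vectors $\tilde a_v$ we have $m\le nt+\theta|B|\le2\tau$. Lemma 5.5 supplies a gauge field with
$$\mathcal E\le P\tau,\qquad\mathcal E/\theta\le P(\tau+|B|).$$

Since $0\preceq h(g_v^*)\preceq(g_v^*)^TWg_v^*$ and $\|h(g_v^*)\|\le P$,
$$\tilde a_v^TW\tilde a_v\ge u_v^Th(g_v^*)u_v-P\min\{1,f_v\}.$$
Using $\sum_v\xi_v=0$, we obtain
$$
\begin{aligned}
2n\operatorname{tr}S^q&=2n\psi+\sum_va_v^TWa_v\\
&\ge2n\psi+\sum_v\langle h(g_v^*),\Sigma\rangle+\sum_v\langle\xi_v,\Phi_v\rangle+\frac{\Lambda^2|B|}P-\frac{P\mathcal E}\theta.
\end{aligned}
$$

Double stochasticity and the first part of Lemma 5.6 give
$$
\begin{aligned}
\sum_v\langle h(g_v^*),\Sigma\rangle&=\sum_{i,j}w_{ij}\langle h(g_i)+h(g_j^{-T}),\Sigma\rangle\\
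&\ge\frac12\sum_v\langle h(g_v)+h(g_v^{-T}),\Sigma\rangle-\frac{P\mathcal E}\theta.
\end{aligned}
$$
Now apply (19) and Lemma 5.7. The terms $\sum_v\|\Phi_v\|_F^2/P_1$ cancel, leaving
$$2n(\operatorname{tr}\Sigma^q-\operatorname{tr}S^q)+\Big(\frac{\Lambda^2}P-P\Big)|B|\le P\tau+P\min\{n^{1/3}(\tau/K)^{2/3},\ n^{1/2}\tau/K\}.$$

Fix $\Lambda=\Gamma^C$ large enough for Lemma 5.5 and so that the coefficient of $|B|$ is at least one. Since $L$ is a competitor,
$$\operatorname{tr}\Sigma^q-\operatorname{tr}S^q\ge\sum_{l>r}\lambda_l^q\ge t^q.$$
Letting $\tau\downarrow nt$ gives
$$t^q+\frac{|B|}{2n}\le Pt+P\min\{(t/K)^{2/3},\ n^{1/2}t/K\}.\tag{20}$$

For $t\le1$, the minimum in (20) is at most $(n^{\nu(q)}t/K)^q$. For $q\le2/3$, this follows from its first entry. For $q>2/3$, take the geometric mean of the two entries with weights $3-3q$ and $3q-2$.

We now choose the remaining parameters in order.

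1. Take $\varepsilon_1=\Gamma^{-C}$ so small that Lemma 5.4 yields $Pt^{1-q}\le1/4$.
2. Take $s_1=\Gamma^C\ge s_0$ as large as Lemma 5.4 requires.
3. Take $C_q$ so large that $K=\kappa/s_1$ meets the requirements of Lemmas 5.4 and 5.5, and also satisfies $P(n^{\nu(q)}/K)^q\le1/4$.

The right side of (20) is then at most $t^q/2$. Hence $t=0$ and $B=\emptyset$.

Apply Lemma 5.5 once more, now with $m=0$. It gives a gauge field of energy zero. The support of $w$ is connected, so this field is a constant $g$. Thus $a_i=gu_i$ and $a_j=g^{-T}u_j$, and $L=L_0$. ∎

### 5.4 Proof to Theorem 3.2

*Proof.* Here constants may depend on $r$, $q$ and $\Sigma$. Let $I_0=\{1,\dots,\lfloor n/2\rfloor\}$. Let $D_\eta$ be the diagonal matrix with entries $e^\eta$ on $I_0$ and $1$ elsewhere, where $|\eta|\le1$.

The matrix $D_\eta L_0D_\eta^{-1}$ agrees with $L_0$ on $\Omega_b$, except within two $b\times b$ blocks at the boundary of $I_0$. Restore those blocks by adding a matrix $T_\eta$ of rank at most $2r$. If $J$ is the set of $2b$ indices involved, then
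$$\|T_\eta\|_q\le C|\eta|\,\|U_J\|_F\|V_J\|_F=|\eta|\,O_{\Pr}(b/n),$$
because $\mathbb E\|U_J\|_F^2=\mathbb E\|V_J\|_F^2=2br/n$. Here subscripts select rows.

Put $G=U_{I_0}^TU_{I_0}$ and $G'=V_{I_0}^TV_{I_0}$. Then
$$\varphi(\eta):=\|D_\eta L_0D_\eta^{-1}\|_q^q=\big\|(I+(e^{2\eta}-1)G)^{1/2}\,\Sigma\,(I+(e^{-2\eta}-1)G')^{1/2}\big\|_q^q.$$
The matrix on the right is invertible, so this function is smooth. Since $0\preceq G,G'\preceq I$, compactness gives a deterministic bound $|\varphi''|\le C_1$. Differentiation gives
$$Z:=\varphi'(0)=q\operatorname{tr}\big(\Sigma^q(G-G')\big).$$

Realize the rows of $U$ as $n^{-1/2}x_i^TH_1^{-1/2}$. Then
$$G-\tfrac12I=\frac1{2n}H_1^{-1/2}\Big(\sum_{i\in I_0}x_ix_i^T-\sum_{i\notin I_0}x_ix_i^T\Big)H_1^{-1/2},$$
and $G'$ is an independent copy of $G$. By the central limit theorem, $\sqrt nZ$ converges to a centered normal law with positive variance.

Take $\eta=-Z/C_1$, which lies in $[-1,1]$ with probability tending to one. Put $L=D_\eta L_0D_\eta^{-1}+T_\eta$. This matrix is feasible and has rank at most $3r$. By subadditivity of $\|\cdot\|_q^q$ (see [10]),
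$$\|L\|_q^q-\|L_0\|_q^q\le-\frac{Z^2}{2C_1}+O_{\Pr}\big((bn^{-3/2})^q\big)=-\frac{Z^2}{2C_1}+o_{\Pr}(1/n).$$
The right side is negative with probability tending to one. ∎

### 5.5 Proofs to Lemma 3.1 and Corollary 3.1

*Proof to Lemma 3.1.* (1) Injectivity is an open condition. So we may take the rank-$\rho$ matrix to be $(a_i^Tb_j)$, where any $\rho$ of the $a_i$ are independent and any $\rho$ of the $b_j$ are independent.

Tangent vectors have entries $\dot a_i^Tb_j+a_i^T\dot b_j$. A motion $(\dot a,\dot b)$ gives the zero tangent vector exactly when it is *trivial*, meaning $\dot a_i=E_0a_i$ and $\dot b_j=-E_0^Tb_j$ for a single matrix $E_0$.

Give each edge weight $1/d$, and consider a cut $J$. Suppose one side has fewer than $\rho$ rows and fewer than $\rho$ columns. Then each of its vertices sends weight at least $1/2$ across the cut, which suffices.

Otherwise, suppose that $|\partial J|<\rho^2$. Choose $E\ne0$ with $b_j^TEa_i=0$ on $\partial J$. Apply the trivial motion given by $E$ on $J$, and the zero motion elsewhere. The resulting tangent vector vanishes on $\Omega$, so the combined motion is trivial, with some matrix $E_0$. The complement of $J$ forces $E_0=0$, while $J$ forces $E_0=E$. This contradiction gives $w(\partial J)\ge\rho^2/d$.

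(2) Arrange the indices cyclically as $1,3,5,\dots,6,4,2$. After relabeling, $\Omega_b$ contains the cyclic band of half-width $\rho=\lfloor b/2\rfloor$, which is $(2\rho+1)$-regular.

This cyclic band is rigid at rank $\rho$. Indeed, take factors as above and a motion whose tangent vector vanishes on the band. Subtract a trivial motion so that $\dot a_1=\dots=\dot a_\rho=0$. The leading block forces $\dot b_1=\dots=\dot b_\rho=0$. Every later row or column has $\rho$ earlier neighbors, so its motion vanishes by induction. Part (1) now applies, and $\rho^2/(2\rho+1)\ge b/9$.

(3) The second smallest Laplacian eigenvalue is at least $d/2$. Therefore
$$|\partial J|\ge\frac d2\cdot\frac{|J|\,|\mathcal V\setminus J|}{2n}\ge\frac d4\min\{|J|,|\mathcal V\setminus J|\},$$
and the weights $1/d$ satisfy Definition 3.1. ∎

*Proof to Corollary 3.1.* When all inner widths are at least $\operatorname{rank}L$, the following identities hold [13, 14]:
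$$\min_{AX=L}\Big(\|A\|_*+\tfrac12\|X\|_F^2\Big)=\tfrac32\|L\|_{2/3}^{2/3},\qquad\min_{W_1\cdots W_N=L}\sum_l\|W_l\|_F^2=N\|L\|_{2/N}^{2/N}.$$
The pairs displayed in the corollary attain the first minimum for $L=L_0$. Parts 1 and 2 therefore follow from Theorem 3.1. Part 3 follows from Theorem 3.2 with $q=1$ and the second identity with $N=2$. ∎
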